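# Orthant Comparability by Connected Components: A Short Proof of Separation and Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Pan (2026) on learning a product order with unknown coordinate directions from comparability labels. In dimension $d$, the closure of the positive examples is an efficient improper learner with at most $d-1$ mistakes, compression size at most $d-1$ and sample complexity $O((d+\log(1/\delta))/\varepsilon)$, whereas efficient proper learning would imply $\mathsf{RP}=\mathsf{NP}$. We regard each example as a subset of $2d$ literals. The closure then accepts exactly the examples that lie in one connected component of an ordinary hypergraph, and each learning guarantee follows by counting components. The proof needs no affine spaces, signed-graph balance or coupling, and it slightly sharpens the original tail bound. As a complement, we recover Pan's risk certificates and prove the identification thresholds without the Chen–Stein method or Suen's inequality.

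**Keywords:** comparability learning, closure algorithm, improper learning, sample compression, connected components

## 1 Introduction

Suppose that each of $d$ ordinal features is either desirable or undesirable, and that a learner is told only which pairs of records are comparable. Pan (2026) proved that these labels are easy to predict, although an order explaining them is hard to find. We show that prediction amounts to computing connected components.

A direction $\sigma\in\{-,+\}^d$ specifies the order, and $h_\sigma(z)\in\{0,1\}$ records whether the pair $z$ is comparable. Let $\mathcal C_d$ be the class of these functions. For positive examples $P$, let $\mathcal V(P)$ be the set of directions consistent with them. The *closure predictor* is

$$g_P(z)=\mathbf 1\big[h_\sigma(z)=1\text{ for every }\sigma\in\mathcal V(P)\big].$$

**Main result.** We reprove Pan's separation and compression theorem in full, including its running times.

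(i) *Proper–improper separation.* The closure predictor is computable in linear time and has the optimal mistake bound $d-1$, with no false positives (Theorem 4.1). After $m$ independent examples, its risk exceeds $\varepsilon$ with probability at most $\mathbb P(\mathrm{Bin}(m,\varepsilon)\le d-2)$ (Theorem 4.3). The original bound has $d-1$ in place of $d-2$. Efficient proper learning is possible when negative pairs differ in at most two coordinates. For three coordinates it would imply $\mathsf{RP}=\mathsf{NP}$ (Corollary 5.2).

(ii) *Compression without auxiliary bits.* From any realizable sample one can efficiently select at most $d-1$ positive examples whose closure reproduces all its labels (Theorem 4.2).

**Scope and method.** The original proof translates examples into parity equations. It studies their solutions both as a coset over $\mathbb F_2$ and as the signings of a balanced signed graph, and it answers queries against a reference signing. We treat the two orientations of a coordinate as separate vertices. Every positive constraint then says that certain vertices lie on the same side of a cut, and one short lemma replaces this structure theory. A single count gives both the mistake bound and the compression scheme. Induction on the same count gives the PAC bound, in place of a thinning construction on an enlarged probability space.

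The proof of (i) and (ii) ends with Section 5. Sections 6 and 7 treat the two accompanying results announced in Pan's introduction, on certificates and on identification.

### 1.1 Related work and contribution boundaries

The problem, the learner and the results are due to Pan (2026), whose proof is the only earlier one we know. That proof already counts components of a hypergraph on the $d$ coordinates, but those components alone do not determine the predictor. Our hypergraph has the same components as the double cover of Pan's signed graph. Double covers are classical (Zaslavsky, 1982), as are graphs on literals in algorithms for 2-SAT (Aspvall et al., 1979). Our contribution is the shorter derivation obtained by starting from literals. We assume no result of Pan's paper.

The closure algorithm goes back to Natarajan (1987) and Helmbold et al. (1990). Compressing a sample to an online learner's mistakes appears in Floyd and Warmuth (1995). Valiant (1984) compared a learner's updates with Bernoulli trials, and Hanneke (2016) gave general bounds for shrinking error regions. Our tail bound has the form familiar from scenario optimisation (Campi and Garatti, 2008).

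We claim no novelty for the hardness argument. Pan cites the hardness of not-all-equal satisfiability and applies the method of Pitt and Valiant (1988). We follow that route and write out the textbook reduction from 3-SAT (see Moore and Mertens, 2011). Ganian et al. (2023) prove a related hardness result for hidden two-colourings.

Section 7 uses the induction behind the local lemma (Erdős and Lovász, 1975), written without conditional probabilities as in Sason (2026). Boppana and Spencer (1989) and Lu and Székely (2009) obtain matching upper and lower bounds by similar means. The ranking computation, moment argument and passage to a subsample in that section follow Pan.

## 2 Preliminaries

### 2.1 The hypothesis class

Let $d\ge2$, and let $\mathcal X$ be a product of $d$ chains, each with at least two elements. Write $x\preceq_\sigma y$ if $x_i\le y_i$ whenever $\sigma_i=+$, and $x_i\ge y_i$ whenever $\sigma_i=-$. An *example* is an unordered pair $z=\{x,y\}$ of distinct points, and its *support* is the set of coordinates where they differ. We set $h_\sigma(z)=1$ if $x\preceq_\sigma y$ or $y\preceq_\sigma x$, and $h_\sigma(z)=0$ otherwise.

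A sample $S=(P,N)$ consists of positive and negative examples. Its *version space* $\mathcal V(S)$ is the set of directions that give all its labels, and $S$ is *realizable* if this set is nonempty. A PAC learner is *proper* if it outputs a direction, and *efficient* if it runs in time polynomial in $d$, $1/\varepsilon$ and $1/\delta$.

### 2.2 Directions and examples as sets of literals

Call the elements of $\Lambda=\{\pm1,\dots,\pm d\}$ *literals*. Identify a direction with the set $\{\sigma_i\, i:1\le i\le d\}$. The directions are then the sets $\sigma\subseteq\Lambda$ with complement $-\sigma$. Represent an example $\{x,y\}$ by

$$z=\{i:x_i<y_i\}\cup\{-i:x_i>y_i\}.$$

Exchanging $x$ and $y$ gives $-z$, and either representative may be used. Every nonempty set containing no two opposite literals represents an example, whose support has size $|z|$. Running times refer to this representation, which takes $O(d)$ comparisons to extract. Put $\|P\|=\sum_{p\in P}|p|$.

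Say that $\sigma$ *splits* $z$ if $z$ meets both $\sigma$ and its complement.

**Lemma 2.1 (Labels as cuts)** *We have $h_\sigma(z)=1$ if and only if $\sigma$ does not split $z$.*

**Proof** By definition, $x\preceq_\sigma y$ means $z\subseteq\sigma$, and $y\preceq_\sigma x$ means $z\subseteq-\sigma$. ∎

## 3 Version spaces from connected components

**Definition 3.1 (Blocks)** *The* blocks *of $P$ are the connected components, including isolated vertices, of the hypergraph on $\Lambda$ with edges $p$ and $-p$ for $p\in P$.*

**Lemma 3.2 (Block lemma)** *A direction lies in $\mathcal V(P)$ if and only if it is a union of blocks. If $P$ is realizable, then:*

*(a) the blocks form opposite pairs $\pm K_1,\dots,\pm K_c$, and the consistent directions are obtained by choosing one block from each pair;*

*(b) $g_P(z)=1$ if and only if $z$ lies in one block.*

**Proof** A direction is consistent exactly when it splits no edge, that is, when it is a union of components.

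(a) Write one consistent direction as a union of blocks $K_1,\dots,K_c$. Negation preserves the hypergraph, so its complement consists of the blocks $-K_1,\dots,-K_c$. A union of blocks is a direction exactly when it uses one from each pair.

(b) No union of blocks splits a subset of a block. If $z$ meets distinct blocks $K$ and $K'$, then by (a) some consistent direction contains both $K$ and $-K'$, and this direction splits $z$. ∎

Write $c(P)=c$. Thus $c(\varnothing)=d$, and $c(P)\ge1$ for every realizable $P$.

## 4 Closure learning and compression

Throughout this section, labels are given by a target $h_{\sigma^*}$.

### 4.1 Mistakes and compression

**Theorem 4.1 (Efficient closure learning)**

*(a) For every sample $(P,N)$, the predictor $g_P$ fits the sample and satisfies $g_P\le h_{\sigma^*}$.*

*(b) After $O(d+\|P\|)$ preprocessing, $g_P(z)$ is computable in $O(|z|)$ time.*

*(c) The online learner that predicts by the closure of its past mistakes errs at most $d-1$ times, and only on positive examples. No deterministic learner has a smaller mistake bound.*

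**Proof** (a) The closure accepts $P$ by definition. Since $\sigma^*\in\mathcal V(P)$, it rejects everything that the target rejects.

(b) Replace each hyperedge by a star and label the components by graph search. To answer a query, check whether its literals have the same label.

(c) Consider adding a labelled example $z$ to the sample. If $z$ is negative, it is predicted correctly and adds no edge. If $z$ is positive, Lemma 3.2(b) says that it is predicted correctly exactly when $z$, and hence also $-z$, already lies in a block. Therefore

$$\text{a correct prediction leaves the blocks unchanged, and a mistake decreases }c.\tag{1}$$

By induction, the past mistakes have the same blocks as all past positives. Since $c$ starts at $d$ and stays positive, there are at most $d-1$ mistakes.

For the lower bound, present $\{1,2\},\{1,3\},\dots,\{1,d\}$ and contradict every prediction. These labels are realized by the direction that contains $1$, and contains $i\ge2$ exactly when $\{1,i\}$ was labelled positive. ∎

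Online, each example requires $O(|z|)$ operations of ordinary union–find, each of amortised inverse-Ackermann cost (Tarjan, 1975).

**Theorem 4.2 (Compression without auxiliary bits)** *From every realizable sample $(P,N)$ one can efficiently select $P'\subseteq P$ with $|P'|\le d-1$ and $\mathcal V(P')=\mathcal V(P)$. The predictor $g_{P'}$, which depends only on the unordered set $P'$, fits the whole sample.*

**Proof** Let $P'$ be the online learner's mistakes in one pass through the sample. We have just seen that $P'$ and $P$ have the same blocks. Hence they have the same version space and closure, and Theorem 4.1(a) applies. ∎

### 4.2 The PAC guarantee

Fix any distribution on examples, and let $R(P)$ be the probability that $g_P$ disagrees with the target.

**Theorem 4.3 (Binomial tail bound)** *Let $P_m$ consist of the positives among $m$ independent examples. For $0<\varepsilon<1$,*

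$$\mathbb P(R(P_m)>\varepsilon)\le\mathbb P(\mathrm{Bin}(m,\varepsilon)\le d-2)\le\exp\big(d-2-(1-e^{-1})m\varepsilon\big).$$

*Consequently $R(P_m)\le2(d-2+\ln(1/\delta))/m$ with probability at least $1-\delta$.*

**Proof** Put $b(m,r)=\mathbb P(\mathrm{Bin}(m,\varepsilon)<r)$. We show by induction on $m$ that every fixed set $Q$ of positive examples with $c(Q)\le r+1$ satisfies

$$\mathbb P(R(Q\cup P_m)>\varepsilon)\le b(m,r).$$

Let $u=R(Q)$. Further positives enlarge the closure while keeping it below the target, so the left side vanishes if $u\le\varepsilon$.

Suppose $u>\varepsilon$. A mistake is then possible, so $c(Q)\ge2$ by (1), and $r\ge1$. This settles $m=0$, since $b(0,r)=1$. For $m\ge1$, condition on the first example, which is a mistake with probability $u$. By (1) and induction, the left side is at most

$$u\,b(m-1,r-1)+(1-u)\,b(m-1,r).$$

This expression is nonincreasing in $u$, and at $u=\varepsilon$ it equals $b(m,r)$. The induction is complete. Taking $Q=\varnothing$ and $r=d-1$ gives the first inequality.

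The second is Markov's inequality for $e^{-\mathrm{Bin}(m,\varepsilon)}$, whose mean is $(1-(1-e^{-1})\varepsilon)^m$. For the last assertion, take $\varepsilon=2(d-2+\ln(1/\delta))/m$ and use $1-e^{-1}>1/2$. If this value is at least one, there is nothing to prove. ∎

## 5 Negative examples: supports two and three

**Theorem 5.1 (Consistency dichotomy)**

*(a) Given a realizable sample whose negative supports have size at most two, a consistent direction can be found in linear time.*

*(b) Deciding realizability is $\mathsf{NP}$-complete, even when all examples are negative and have support size three.*

**Proof** (a) A singleton cannot be negative. A direction splits $\{a,b\}$ exactly when it does not split $\{a,-b\}$. Replacing each negative $\{a,b\}$ by the positive $\{a,-b\}$ therefore preserves the version space. Now compute the blocks and choose one from each opposite pair.

(b) Membership in $\mathsf{NP}$ is immediate. Satisfiability is $\mathsf{NP}$-complete for CNF formulas with three distinct variables in each clause (Garey and Johnson, 1979). Given such a formula, use one coordinate per variable and an extra coordinate $f$. For each clause $a_1\vee a_2\vee a_3$, introduce a new coordinate $w$ and the negative examples

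$$\{a_1,a_2,w\},\qquad\{-w,a_3,f\}.$$

Read a direction as the set of true literals. Since $h_\sigma=h_{-\sigma}$, we may take $f$ false. If $a_1$ or $a_2$ is true, making $w$ false splits both examples. Otherwise the first example forces $w$ to be true, and then the second is split exactly when $a_3$ is true. The sample is thus realizable if and only if the formula is satisfiable. ∎

**Corollary 5.2 (Proper–improper separation)** *The class $\mathcal C_d$ has an efficient improper PAC learner using $O((d+\log(1/\delta))/\varepsilon)$ examples. If negative supports have size at most two, it has an efficient proper learner with the same bound. For negative supports of size three, it has no efficient proper learner unless $\mathsf{RP}=\mathsf{NP}$.*

**Proof** The first claim follows from Theorems 4.1 and 4.3. For the second, use Theorem 5.1(a). By a union bound, the probability that some direction of risk above $\varepsilon$ fits $m$ examples is at most $2^de^{-m\varepsilon}$.

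For the third, take an instance of Theorem 5.1(b) with $t$ examples. Run the supposed learner on the uniform distribution over them, with $\varepsilon=1/(2t)$ and $\delta=1/4$, and stop it at its polynomial time bound. Accept if it returns a direction fitting all $t$ examples. An unrealizable instance is never accepted. A realizable one is accepted with probability at least $3/4$, because a single error has probability at least $1/t$. Hence $\mathsf{NP}\subseteq\mathsf{RP}$. ∎

This completes the proof of (i) and (ii).

## 6 Certificates and PAC-Bayes bounds

The blocks also supply the counts and certificates that Pan derives from signed graphs.

**Proposition 6.1 (Counting and inconsistency certificates)** *Given any positive sample $P$, one can find in $O(d+\|P\|)$ time either a consistent direction and the exponent in $|\mathcal V(P)|=2^{c(P)}$, or an unrealizable subset of at most $d$ examples. The bound $d$ is best possible. It drops to two if some example has full support.*

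**Proof** If no block contains opposite literals, the blocks form opposite pairs. Choosing one from each pair gives a consistent direction, and Lemma 3.2 gives the count.

Otherwise graph search finds a simple path from a literal to its opposite. Follow it until a coordinate first recurs. The two visits to that coordinate are opposite literals, at most $d$ steps apart. The examples supplying these steps put opposite literals in one block, so they are unrealizable.

For sharpness, the examples $\{1,2\},\dots,\{d-1,d\},\{d,-1\}$ and their opposites form a cycle of length $2d$ in which opposite literals are antipodal. Deleting any example leaves two opposite paths, each of which is a consistent direction. Finally, a full-support example $p$ allows only the directions $\pm p$. If $P$ is unrealizable, one further example excludes both. ∎

For a distribution $\rho$ on directions, let $r(\rho)$ and $\hat r(\rho)$ be the true and empirical error rates of $h_\sigma$, averaged over $\sigma\sim\rho$. Let $\pi$ be uniform on all directions, and let $\mathrm{kl}$ denote binary relative entropy. The inequality of Maurer (2004) states that, for $m\ge8$ independent labelled examples from any distribution, with probability at least $1-\delta$ every $\rho$ satisfies

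$$\mathrm{kl}\big(\hat r(\rho)\,\|\,r(\rho)\big)\le\frac{\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt m/\delta)}{m}.\tag{2}$$

Pan's risk certificate is (2) with the following values.

**Proposition 6.2 (Computable Gibbs risk)** *Let $P$ be realizable and let $\rho$ be uniform on $\mathcal V(P)$. Then*

$$\mathrm{KL}(\rho\|\pi)=(d-c(P))\ln2,\qquad\hat r(\rho)=\frac1m\sum_{z\in N}\gamma(z).$$

*Here $\gamma(z)=0$ if $z$ meets two opposite blocks. Otherwise $\gamma(z)=2^{1-q}$, where $q$ is the number of blocks it meets.*

**Proof** The distribution $\rho$ is uniform on $2^{c(P)}$ of the $2^d$ directions. It chooses from each pair of blocks by an independent fair coin. An example is accepted when the blocks it meets are all chosen or all omitted, which has probability $\gamma(z)$. ∎

One scan of the block labels on $z$ determines $\gamma(z)$. For a realizable sample $S$ with negative supports at most two, the replacement in Theorem 5.1(a) gives the same divergence formula for the uniform distribution on $\mathcal V(S)$, whose empirical risk is zero.

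## 7 Identification in high dimension

Take $n=n(d)$ independent points from a product of continuous distributions on $\mathbb R^d$, and let $d\to\infty$. Almost surely each pair has full support. It is then comparable under exactly one of the $M=2^{d-1}$ classes $\{\sigma,-\sigma\}$, and we say that it *hits* this class. Each class is hit by a given pair with probability $1/M$. Let $Z$ count the classes missed by all pairs, and put

$$\lambda=\binom n2\Big/M,\qquad\nu=Me^{-\lambda}.$$

**Lemma 7.1 (Probability of missing classes)** *Fix $k\ge1$ and suppose $\lambda\le2d$. Any $k$ distinct classes are all missed with probability $(1+o(1))e^{-k\lambda}$, uniformly in the choice of classes.*

**Proof** Let $E_s$ be the event that the pair $s$ hits one of these classes. Its probability is $\alpha=k2^{1-d}$. For two pairs sharing a point, prescribed signs in one coordinate are produced by at most two of the six rankings. Hence such pairs satisfy $\mathbb P(E_s\cap E_t)\le\beta:=4k^23^{-d}$. Note that $\alpha^2\le\beta$. Since $n=O(\sqrt d\,2^{d/2})$ and $2^{3/2}<3$, we have $n^3\beta\to0$, and we may assume $12n\alpha\le1$.

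For a set $J$ of pairs, let $F_J$ be the event that no $E_t$ with $t\in J$ occurs. We claim that every event $B$ determined by at most three of the points satisfies

$$\mathbb P(B\cap F_J)\le\frac{\mathbb P(B)\mathbb P(F_J)}{1-6n\alpha}\le2\,\mathbb P(B)\mathbb P(F_J).\tag{3}$$

Use induction on $|J|$. Let $J'$ consist of the pairs in $J$ that avoid those points. By independence, $\mathbb P(B\cap F_J)\le\mathbb P(B)\mathbb P(F_{J'})$, which suffices if $J'=J$. Otherwise induction gives $\mathbb P(E_t\cap F_{J'})\le2\alpha\,\mathbb P(F_{J'})$ for each of the at most $3n$ pairs $t\in J\setminus J'$. Thus $\mathbb P(F_J)\ge(1-6n\alpha)\mathbb P(F_{J'})$, proving (3).

Now take $s\notin J$, and let $J'$ consist of the pairs in $J$ disjoint from $s$. Applying (3) to $E_s\cap E_t$ for the at most $2n$ remaining pairs gives

$$\mathbb P(E_s\cap F_J)\ge\mathbb P(E_s\cap F_{J'})-\sum_{t\in J\setminus J'}\mathbb P(E_s\cap E_t\cap F_{J'})\ge(\alpha-4n\beta)\mathbb P(F_{J'}).$$

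The left side is nonnegative and $F_J\subseteq F_{J'}$, so it is at least $(\alpha-4n\beta)\mathbb P(F_J)$. By (3) it is at most $(\alpha+12n\alpha^2)\mathbb P(F_J)$. Adding a pair to $J$ therefore multiplies $\mathbb P(F_J)$ by $1-\alpha+O(n\beta)=e^{-\alpha+O(n\beta)}$. The product over all pairs is $e^{-k\lambda+O(n^3\beta)}$. ∎

Label all pairs by a target $\sigma^*$, and let $I$ indicate that its class is missed. A negative pair excludes exactly the class it hits. Thus $W=Z-I$ counts the wrong classes consistent with the negative examples.

**Theorem 7.2 (Identification thresholds)**

*(a) If $\nu\to\nu_0\in[0,\infty)$, then $Z$ and $W$ converge in distribution to $\mathrm{Poisson}(\nu_0)$. Negative examples alone identify the target class with probability tending to $e^{-\nu_0}$.*

*(b) If $\nu\to\infty$, then $Z/\nu$ and $W/\nu$ tend to one in probability. Negative examples alone identify the target class with probability tending to zero.*

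*(c) If $\lambda\to\lambda_0\in[0,\infty]$, the full sample identifies the target class with probability tending to $1-e^{-\lambda_0}$.*

**Proof** We may treat separately the dimensions with $\lambda>2d$ and those with $\lambda\le2d$. In the first case, keep only the first $n'$ points, where $n'$ is least with $\binom{n'}2\ge dM$. Then $\binom{n'}2\le2dM$, and Lemma 7.1 gives $\mathbb EZ\le(1+o(1))Me^{-d}\to0$. Here $\nu\to0$ and $\lambda\to\infty$, so all the applicable claims follow.

In the second case, Lemma 7.1 gives, for each fixed $k$,

$$\mathbb E[Z(Z-1)\cdots(Z-k+1)]=(1+o(1))\nu^k,\qquad\mathbb EI=(1+o(1))e^{-\lambda}.$$

Convergence of every $k$th factorial moment to $\nu_0^k$ implies convergence to $\mathrm{Poisson}(\nu_0)$ (Janson et al., 2000, Chapter 6). This proves (a), since there $e^{-\lambda}=\nu/M\to0$. The cases $k=1,2$ and Chebyshev's inequality prove (b).

For (c), a single positive pair identifies the target class, so identification fails exactly when $I=1$ and $W>0$. We have $\mathbb P(I=1)\to e^{-\lambda_0}$, which settles $\lambda_0=\infty$. If $\lambda_0$ is finite, then $\nu\to\infty$, and (b) gives $\mathbb P(W>0)\to1$. ∎

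## 8 Conclusion and open problems

On literals, a proper hypothesis is a partition into two opposite sets. The closure predictor is the finest partition that keeps every positive example and its opposite intact. Each mistake coarsens that partition, which accounts for the mistake, compression and PAC bounds. The hard task is to merge its blocks into two sides while still splitting every negative example.

The argument depends on realizability, since one false positive label can join a literal to its opposite. It does not settle Pan's question about efficient improper agnostic learning, or determine the smallest possible compression size.

## References

Bengt Aspvall, Michael F. Plass, and Robert E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8(3):121–123, 1979.

Ravi Boppana and Joel Spencer. A useful elementary correlation inequality. *Journal of Combinatorial Theory, Series A*, 50(2):305–307, 1989.

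Marco C. Campi and Simone Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

Paul Erdős and László Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627. North-Holland, 1975.

Sally Floyd and Manfred K. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

Robert Ganian, Liana Khazaliya, and Kirill Simonov. Consistency-checking problems: A gateway to parameterized sample complexity. arXiv:2308.11416, 2023.

Michael R. Garey and David S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

Steve Hanneke. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17(135):1–55, 2016.

David Helmbold, Robert Sloan, and Manfred K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5(2):165–196, 1990.

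Svante Janson, Tomasz Łuczak, and Andrzej Ruciński. *Random Graphs*. Wiley, 2000.

Linyuan Lu and László A. Székely. A new asymptotic enumeration technique: the Lovász Local Lemma. arXiv:0905.3983, 2009.

Andreas Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

Cristopher Moore and Stephan Mertens. *The Nature of Computation*. Oxford University Press, 2011.

Balas K. Natarajan. On learning Boolean functions. In *Proceedings of the Nineteenth Annual ACM Symposium on Theory of Computing*, pages 296–304, 1987.

Wuming Pan. Learning orthant comparability: Proper–improper separation and compression without side information. Preprint 1id1:core:20261120-0001, version 1, 2026.

Leonard Pitt and Leslie G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984, 1988.

Igal Sason. The Lovász Local Lemma: Foundations and applications. arXiv:2603.07245, 2026.

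Robert E. Tarjan. Efficiency of a good but not linear set union algorithm. *Journal of the ACM*, 22(2):215–225, 1975.

Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

Thomas Zaslavsky. Signed graphs. *Discrete Applied Mathematics*, 4(1):47–74, 1982.
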